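# Optimal Formations of Two Cooperating Drone Fleets under Free-Space Path Loss: Lattice Pairs, Weak Sharing, and Strong Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single fleet of aerial access points serves a uniform crowd best from a hexagonal grid. Two operators who relay part of each other's traffic want three good layouts at once: each fleet and their union. We ask how two equal fleets should then fly, when the cost is the mean free-space path loss. Suitably staggered hexagonal grids are a Nash equilibrium under Shapley cost sharing, on any torus that carries them. However, other formations of the same density always have a lower joint cost. For pairs consisting of a lattice and a translate, we find the optimum in closed form at every level of cooperation. Our main result removes the lattice restriction when cooperation is sufficiently weak or sufficiently strong. In the weak regime, the optimal formation is a checkerboard on an explicit rectangular grid. In the strong regime, the optimal formations are the alternately colored tilings by one explicit rhombus, including non-lattice zigzags. The two thresholds are independent of the fleet size, but we do not compute them. Between them, our formation is proved to be within 4% of the optimum.

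## I. Introduction and background

### A. Aerial access with shared infrastructure

Drone cells can be moved at little cost, so their layout can be negotiated together with the business agreement. Galinina *et al.* [1] study a mmWave market in which two licensed-band service providers (LSPs) each fly a fleet of aerial access points (AAPs) over a crowd. The LSPs may serve a customer from the closest AAP of either fleet, and they divide the surplus by the Shapley value.

In [1], each fleet forms a hexagonal grid whether or not the LSPs cooperate. We ask: *which formation should two cooperating fleets fly?* The goals conflict, because a hexagonal lattice cannot be split into two hexagonal lattices.

### B. Earlier work on optimal layouts

For one fleet, the answer is Fejes Tóth's theorem on sums of moments [2], which has several stability versions [3], [4]. Placement games between base stations are studied in [5], and Shapley sharing of cellular infrastructure in [6]. Multiple description quantization [7] has a related trade-off, with a different objective.

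The closest geometric results concern two interlaced lattices with pair interactions. Mueller and Ho [8] predicted triangular, rhombic, square, and rectangular phases for two-component condensates. Luo, Ren, and Wei [9] and Luo and Wei [10] proved such transitions for a centered shift. Luo and Wei [11] recently settled the case of a free shift. These works assume that both components are lattices. For the squared-distance cost, Luo and Xie [12] optimize the union alone, over two sites in a rectangular period of three-dimensional space.

Two-species crystallization has also been studied for Coulomb systems with hard cores [13], where the optimum is the square lattice. Our cost is not a pair interaction, and its optimum deforms continuously with the parameter. We know of no earlier solution for it, even among lattices.

We borrow three ideas. Paying for defects and then expanding about the crystal is standard in crystallization proofs [4], [14]. Our calculations use the Voronoi functional of Edelsbrunner, Glazyrin, Musin, and Nikitenko [15]. The selection of zigzags by isosceles triangles was found by Shokef, Souslov, and Lubensky [16] for an Ising model on a prescribed elastic network.

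### C. Contributions of this work

For equal fleets, uniform customers, and free-space path loss, we obtain four results. The weight $\nu$ measures the importance of the combined fleet.

1. **Lattice formations.** For every $\nu>0$, we find the unique best lattice and shift (Theorem 1). In contrast with [8], [11], the honeycomb is never optimal, and the square phase is a single point.
2. **An inefficient equilibrium.** Doubling a hexagonal fleet lowers the mean squared horizontal distance by at most 40%. Consequently, staggered hexagonal grids are a Nash equilibrium on a torus (Theorem 2).
3. **Weak cooperation.** For small $\nu$, the lattice optimum is uniquely optimal among *all* formations on flat tori (Theorem 3).
4. **Strong cooperation.** For large $\nu$, it is again optimal among all formations, and we classify the other optima (Theorem 4).

## II. Proposed system model

### A. Scenario of interest

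**Assumption 1.** The area $\Omega$ is a flat torus, and we identify point sets in it with periodic sets in the plane. The fleets $A,B\subset\Omega$ have $n$ sites each and fly at the same altitude $h$. Customers are uniformly distributed. The LSPs have equal market shares, as in the Cournot outcome of [1].

Rectangular areas are treated in Section V.

**Assumption 2.** Serving a customer at horizontal distance $d$ costs $h^2+d^2$. This is proportional to the free-space path loss of [1], and hence to the power needed for a fixed signal-to-noise ratio. We do not model blockage, beam inclination limits, or airtime.

Dropping the constant $h^2$, the cost of a set $X$ of AAPs is
$$E(X)=\int_\Omega d_X(y)^2\,dy,\qquad d_X(y)=\min_{x\in X}|y-x|.$$

**Assumption 3.** A fraction $\eta\in(0,1]$ of the traffic is served by the closest AAP of either fleet. The rest is served by the closest AAP of the customer's own fleet.

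### B. Strategies and payoffs

Each LSP chooses its own sites. For $\nu>0$, define the scale-invariant cost
$$J_\nu(A,B)=\frac{n}{|\Omega|^2}\left[\frac{E(A)+E(B)}2+\nu E(A\cup B)\right].$$

The joint cost is $(1-\eta)(E(A)+E(B))+2\eta E(A\cup B)$. For $\eta<1$, it is proportional to $J_\nu$ with $\nu=\eta/(1-\eta)$.

The Shapley value charges the first LSP
$$\left(1-\tfrac\eta2\right)E(A)-\tfrac\eta2E(B)+\eta E(A\cup B),\tag{1}$$
and charges the second symmetrically. As usual for Shapley sharing [17], this game has an exact potential. It is proportional to $J_\nu$ with $\nu=\eta/(2-\eta)$.

### C. Candidate formations and geometric tools

Let the *optimal tile* be:

- for $\nu\le2$, a rectangle with side ratio $\sqrt{(1+\nu)/3}$;
- for $\nu\ge2$, a rhombus with diagonal ratio $\sqrt{(1+4/\nu)/3}$.

Tile the plane edge to edge by its translates, and assign the vertices alternately to $A$ and $B$. We call this formation $F_\nu$. Its cost will turn out to be
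$$j(\nu)=\frac1{36\sqrt3}\begin{cases}(10+\nu)\sqrt{1+\nu},&\nu\le2,\\[2pt](2+5\nu)\sqrt{1+4/\nu},&\nu\ge2.\end{cases}$$

The Voronoi functional of a triangle $T$ with sides $\ell_i$ and circumradius $R$ is
$$V(T)=\tfrac1{12}|T|\left(\textstyle\sum\ell_i^2-4R^2\right).$$
If $T$ has vertices $(0,0)$, $(\ell,0)$, $(s,w)$ with $w>0$, then
$$24V(T)=\ell w(\ell^2+w^2)-\ell s^2(\ell-s)^2/w.\tag{2}$$

We use two facts from [15].

- **(V1)** $E(X)$ is the sum of $V(T)$ over a Delaunay triangulation of $X$ on the torus. This follows by summing the Interior Cancellation Lemma over the sites.
- **(V2)** Among the straight-line triangulations of a finite planar set, the Delaunay triangulation maximizes $\sum V(T)$.

Cocircular points cause no ambiguity, since all triangulations of an inscribed polygon give the same sum.

## III. Lattice formations

**Theorem 1.** *Let $\nu>0$. For every lattice $\Lambda$ and every shift $t$, we have $J_\nu(\Lambda,\Lambda+t)\ge j(\nu)$. Equality holds exactly when the pair is similar to $F_\nu$.*

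We take $\Lambda$ of covolume one and compute costs per period. A shift $t\in\Lambda$ is strictly worse than any other, so let $t\notin\Lambda$.

### A. Reduction to alternating rows

The point reflections $y\mapsto t+\lambda-y$, $\lambda\in\Lambda$, exchange the fleets. Choose a Delaunay triangulation of the union that is invariant under them. This is possible because a centrally symmetric Delaunay cell can first be cut along a diameter.

There are four triangles per period, of total area one. A triangle with all vertices in one fleet has area at least $1/2$. With its reflection it would fill the period, leaving no triangle that joins the fleets. Hence every triangle has vertices in both fleets.

Take an edge from $(0,0)$ to $(\sqrt x,0)$ with both ends in $\Lambda$. Write the apexes of its two triangles as
$$\left(\sigma_1\sqrt x,\ w_1/\sqrt x\right),\qquad\left((1-\sigma_2)\sqrt x,\ -w_2/\sqrt x\right),\qquad w_1,w_2>0.$$
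These triangles and their reflections represent all four, so $w_1+w_2=1$. Therefore $\Lambda$ is generated by $(\sqrt x,0)$ and $(\sigma\sqrt x,1/\sqrt x)$, where $\sigma=\sigma_1+\sigma_2$. Put
$$k_i=x^2\sigma_i(1-\sigma_i)/w_i,\qquad K=k_1+k_2.$$

The two triangles on a slanted edge form a parallelogram, so the Delaunay condition there is $0\le\sigma_i\le1$. The apex angles have cotangents $(w_i-k_i)/x$, so the condition on a horizontal edge is $K\le1$. Conversely, all parameters satisfying these conditions give a Delaunay triangulation. We call them *admissible*.

By (V1) and (2),
$$12E(A\cup B)=x+f/x,\qquad f=\sum_iw_i(w_i^2-k_i^2).\tag{3}$$
After a mirror reflection we may assume $\sigma\le1$. Since $x^2\sigma(1-\sigma)\le K\le1$, the triangle spanned by our basis of $\Lambda$ is not obtuse. Thus
$$12E(A)=x+1/x-x^3\sigma^2(1-\sigma)^2.\tag{4}$$

### B. The best shift

Fix $\Lambda$, and let $t$ minimize $E(A\cup B)$. Moving $t$ varies $w_1$ and $\sigma_1$, with $w_1+w_2$ and $\sigma$ fixed.

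The gradient in $t$ is $2\int(t-y)\,dy$, taken over the Voronoi cell of $t$. It is continuous in $(\Lambda,t)$. The admissible set is the closure of its interior, so (3) gives this gradient on the boundary too. Hence
$$3w_1^2+k_1^2=3w_2^2+k_2^2,\qquad k_1(1-2\sigma_1)=k_2(1-2\sigma_2).\tag{5}$$

If $w_1=w_2$, then $k_1=k_2$ and $\sigma_1\equiv\sigma_2\pmod1$. We may then take $\sigma_1=\sigma_2$, and we call the pair *centered*.

Otherwise, let $w_1>w_2$. By (5), $\Delta=k_2-k_1>0$ and $w_1-w_2=K\Delta/3$. Also $1-2\sigma_1=\omega k_2$ and $1-2\sigma_2=\omega k_1$ for some $\omega$. The identity $4\sigma_i(1-\sigma_i)+(1-2\sigma_i)^2=1$ gives
$$x^2=4k_1w_1+x^2\omega^2k_2^2=4k_2w_2+x^2\omega^2k_1^2,\qquad x^2\omega^2=\frac{2(3-K^2)}{3K}.\tag{6}$$

Put $P=4w_1w_2=1-K^2\Delta^2/9$. The second derivatives of $f$ are
$$f_{ww}=6-2\sum_i\frac{k_i^2}{w_i}=\frac{2(3-K^2-\Delta^2-K^2\Delta^2)}{P},$$
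$$f_{\sigma\sigma}=4x^2K-2x^4\omega^2\Big(\frac{k_2^2}{w_1}+\frac{k_1^2}{w_2}\Big)=\frac{4x^2\big(K^4-\Delta^2(3-3K^2+K^4)\big)}{3KP},$$
$$f_{w\sigma}^2=\Big(\frac{2x^2\omega k_1k_2}{w_1w_2}\Big)^2=\frac{8x^2(3-K^2)(K^2-\Delta^2)^2}{3KP^2}.$$
The determinant factors:
$$f_{ww}f_{\sigma\sigma}-f_{w\sigma}^2=-\frac{24x^2\Delta^2(1-K^2)^2}{KP}.$$

Suppose $K<1$. Then the second variation is negative in some direction. Since $k_2>0$, only a constraint on $\sigma_1$ can be active. So this direction or its opposite is admissible, which contradicts minimality.

Suppose $K=1$. Then (6) gives $x^2=4/3$ and $\omega=\pm1$, so $\Lambda$ is hexagonal. Substitution gives $f=0$. The centered pair with $x^2=4/3$ and $\sigma_i=1/4$ has the same costs.

It therefore suffices to find the best centered pair and to see that its lattice is not hexagonal.

### C. The best lattice

Let $w_i=1/2$ and $\sigma_i=(1-r)/2$, with $0\le r\le1$. Admissibility means $x^2(1-r^2)\le1$. By (3) and (4),
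$$12J_\nu=(1+\nu)x+\frac{4+\nu}{4x}-x^3g(r),\qquad g(r)=r^2(1-r)^2+\frac\nu4(1-r^2)^2.$$
We have $g'(r)=r(1-r)\big(2-\nu-(4+\nu)r\big)$. So $g$ increases up to $r_*=\max\{0,(2-\nu)/(4+\nu)\}$ and then decreases. Put $x_*=(1-r_*^2)^{-1/2}$.

For $x\ge x_*$, the best admissible $r$ satisfies $x^2(1-r^2)=1$. The union is then a rectangular lattice with side ratio $q=\sqrt{(1-r)/(1+r)}$, and
$$24J_\nu=(1+\nu)(q+1/q)+3q-q^3.$$
The derivative in $q$ is $(1-q^2)(3q^2-1-\nu)/q^2$. The range $x\ge x_*$ corresponds to $q^2\le\min\{1,(1+\nu)/3\}$, so its best point is $x=x_*$.

For $x\le x_*$, the best $r$ is $r_*$. The derivative of $12J_\nu$ in $x$ is then $-3g(r_*)(x^2-x_1^2)(x^2-x_2^2)/x^2$, where
$$(x_1^2,x_2^2)=\Big(x_*^2,\frac{3x_*^2}{1+\nu}\Big)\ \text{ if }\nu\le2,\qquad(x_1^2,x_2^2)=\Big(\frac{4+\nu}{3\nu},1\Big)\ \text{ if }\nu\ge2.$$

In both cases $x_1\le x_*\le x_2$, so the unique minimum is $(x,r)=(x_1,r_*)$. This is $F_\nu$, whose fleets are not hexagonal. Substitution gives $j(\nu)$, and Theorem 1 follows. ∎

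## IV. Arbitrary formations

### A. General remarks

Let $H$ be the hexagonal lattice with unit edges, and let $\Gamma$ be the union of its Voronoi edges. In this section, all second moments, including $E$ and $V$, are measured in units of $5\sqrt3/144$. A unit equilateral triangle then has $V=1$. The letters $c$ and $C$ denote positive absolute constants, and all sums are over one period.

For a triangle with sides $1+e_i$, we call the $e_i$ its *strains* and put
$$D(T)=V(T)-\frac{8}{\sqrt3}|T|+1=\frac45\sum e_i^2+\frac8{45}\Big(\sum e_i\Big)^2+O(|e|^3).\tag{7}$$

Fix a small $\rho>0$. A site of $X$ is *regular* if its Voronoi cell is a hexagon whose vertices lie within $\rho$ of those of a regular hexagon of inradius $1/2$ centered at the site. A Delaunay triangle is *regular* if only regular cells meet at its circumcenter. Let $I_x$ be the second moment of the cell of $x$ about $x$.

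**Lemma 1.** *For each small $\rho$ there is $\delta\in(0,1)$ such that every set $X$ on every flat torus satisfies*
$$\mathcal D(X):=E(X)-\frac8{\sqrt3}|\Omega|+2|X|\ \ge\sum_{T\text{ regular}}D(T)+\delta\sum_{x\text{ irregular}}(1+I_x).$$
*Equality holds if all sites are regular.*

This is a variant of the known stability of Fejes Tóth's theorem [3], [4].

The *gain* of a point $b$ with respect to $X$ is $\int_{\mathbb R^2}(d_X(y)^2-|y-b|^2)_+\,dy$. Adding several points lowers $E$ by at most the sum of their gains. Equality holds when the supports of the integrands do not overlap.

Let $T,T'$ be adjacent Delaunay triangles with small strains. We call their union a *quad*. Let $e_0$ be the strain of the common edge, let $e_1,e_2$ be the other strains of $T$, and let $e_3,e_4$ be those of $T'$.

Let $b\in T$ be interior to the quad, with barycentric coordinates $(1-\beta\pm\alpha)/2$ at the ends of the common edge and $\beta$ at the apex. Define $G(\alpha,\beta,e)$ as $V(T)+V(T')$ minus the sum of $V$ over the four triangles joining $b$ to the sides of the quad. This function is analytic.

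Apply (V2) to a large finite part of $X\cup\{b\}$. It shows that **the gain of $b$ is at most $G$**, with equality if the new triangulation is Delaunay.

**Lemma 2.** *If $\beta$ is the smallest barycentric coordinate, then*
$$G(\alpha,\beta,0)\le\tfrac45-\tfrac45\alpha^2(1-3\beta),\qquad G(0,\beta,0)=\tfrac45.\tag{8}$$
*With $\varphi(\beta)=\frac95(\beta-\beta^3)$, the derivatives at $(0,\beta,0)$ are*
$$\partial_{e_0}G=\tfrac{28}{15}-\tfrac{36}5\beta^2,\qquad\partial_{e_{1,2}}G=\tfrac13+\tfrac95\beta^2+\varphi(\beta),\qquad\partial_{e_{3,4}}G=\tfrac13+\tfrac95\beta^2-\varphi(\beta).\tag{9}$$

Both lemmas and the expansion (7) are proved in the Appendix. By (8), the gain of a point with respect to $H$ is at most $4/5$, and it is strictly smaller off $\Gamma$.

### B. The hexagonal equilibrium

**Theorem 2.** *Let $A=H$, on a torus whose periods lie in $H$. Every $B$ with $|B|=|A|$ satisfies $E(A\cup B)\ge\frac35E(A)$. Equality holds for $B=H+t$ with $t\in\Gamma$. Each such pair is a Nash equilibrium of the game (1), for every $\eta$.*

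*Proof.* We have $E(A)=2n$, and each gain is at most $4/5$. This gives the inequality.

A point of $\Gamma$ lies in the closed circumdisks of the two triangles dual to its Voronoi edge. It lies in no other open circumdisk. Its gain is therefore $G(0,\beta,0)=4/5$.

Place the quad at $(\pm\frac12,0)$, $(0,\pm\frac{\sqrt3}2)$, and the point at $(0,s)$ with $0\le s\le\frac{\sqrt3}6$. The support of its integrand satisfies
$$|y_2-s/2|\le\sqrt3/4,\qquad|y_1|\le\tfrac14-s^2+2sy_2\le\tfrac12.$$
The $H$-translates of this set do not overlap, so equality holds.

Thus $B=H+t$ minimizes $E(A\cup B)$. It also minimizes $E(B)$, by Lemma 1. Hence it is a best response. A point reflection exchanges the fleets, so $A$ is a best response as well. ∎

### C. Weak cooperation

**Theorem 3.** *There is $\nu_0>0$ such that, for $0<\nu\le\nu_0$, every $n$, and every flat torus, all fleets satisfy $J_\nu(A,B)\ge j(\nu)$. Equality holds exactly when $(A,B)$ is similar to $F_\nu$.*

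The difficulty is that all shifts on $\Gamma$ tie to first order in $\nu$. The optimum is selected at order $\nu^2$, where non-uniform strains also contribute.

*Proof.* Put $\tau=\nu/(1+\nu)$.

**Step 1: the target inequality.** Let $m$ be the minimum of $D(T)+D(T')-\tau G(0,0,e)$ over a small fixed ball of strains. For small $\tau$, this function is strongly convex there. Its minimizer $e^*$ is unique, so by symmetry it is a rhombus $R^*$. By (7) and (9),
$$e_0^*=\tfrac9{20}\tau+O(\tau^2),\qquad e_1^*=\dots=e_4^*=\tfrac3{40}\tau+O(\tau^2),\qquad m\le-\tfrac45\tau.$$

Rescale so that $|\Omega|=n|R^*|$. Put $\mathcal G=E(A)+E(B)-2E(A\cup B)$. Then $J_\nu$ is proportional to $E(A)+E(B)-\tau\mathcal G$. We shall prove
$$Z:=\mathcal D(A)+\mathcal D(B)-\tau\mathcal G-2nm\ge0.\tag{10}$$

Let $F^*$ consist of the vertices and the centers of the lattice tiling by $R^*$. In $F^*$, every gain equals $G(0,0,e^*)$, and the supports are non-overlapping rectangles. So $F^*$ has $Z=0$. We shall also show that $Z=0$ only for $F^*$. Theorem 1 then identifies $F^*$ with $F_\nu$.

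Regularity now refers to a site's own fleet. Let $\gamma(b)\le C$ be the gain of the site $b$ with respect to the other fleet, integrated over the regular cells of that fleet only. The irregular cells contribute at most $\sum I_x$ to $\mathcal G$. So for $\tau\le\delta$, Lemma 1 gives
$$Z\ge\delta N_i+\sum_TD(T)-\sum_b\big(m+\tau\gamma(b)\big).\tag{11}$$
Here $N_i$ counts the irregular sites. The sums cover the regular triangles and the sites of both fleets.

**Step 2: good sites.** Call a site *weak* if $\gamma(b)\le\frac45-\rho$. Call it *good* if no site within distance $1/\rho$ is weak or irregular.

Fix a small $\varepsilon>0$. We claim that $\rho<\varepsilon$ can be chosen with the following property. Within distance 20 of a good site, the fleets are $\varepsilon$-close, site by site, to an isometric copy of $(H,H+t)$ with $t\in\Gamma$.

Otherwise, take counterexamples with $\rho\to0$. A site that is not weak has a site of the other fleet within distance 2. So along a subsequence, both fleets converge locally to copies of $H$. Write these as $H$ and $t+QH$, where $Q$ is a rotation. By (8), $t+QH\subset\Gamma$. Hence $t+M\subset\Gamma$ for the group $M=H+QH$.

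If $QH\ne H$, reduction modulo $H$ gives a nonzero vector of $M$ of length at most $1/\sqrt3$. Since $M$ is invariant under rotation by $60^\circ$, it contains a lattice with covering radius at most $1/3$. This is impossible, because $\Gamma$ has distance $1/2$ from the origin. So $QH=H$, which proves the claim.

Let $N_w$ count the weak sites, and let $N'$ count the sites that are not good. Regular sites of a fleet are separated, so
$$N'\le C\rho^{-2}(N_i+N_w).\tag{12}$$

**Step 3: one good site.** Below, $o(1)$ means $O(\sqrt\varepsilon+\sqrt\tau)$.

Let a good site $b$ lie in the triangle $T$ of the other fleet, with barycentric coordinates $\beta_1,\beta_2,\beta_3$. Give the quad across the edge opposite vertex $j$ the weight
$$\chi_j\propto\big(\min_i\beta_i+\sqrt\varepsilon-\beta_j\big)_+,\qquad\sum_j\chi_j=1.$$
The two larger coordinates differ by $O(\varepsilon)$. So either one weight equals 1, or $b$ is within $C\sqrt\varepsilon$ of the center of $T$. Every quad of positive weight has $|\alpha|\le C\sqrt\varepsilon$ and $\beta\le\frac13+o(1)$.

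For such a quad, put $z=e-e^*$ and
$$U=|z|^2+\tau^2\beta^2+\tau\alpha^2\mathbf 1_{\{\beta\le1/4\}},\qquad S=\varphi(\beta)(z_1+z_2-z_3-z_4).$$
Let $U_b=\sum_j\chi_jU_j$.

The function $G(\cdot,\cdot,e^*)$ is even in each variable. Taylor's formula and (9) therefore give
$$\begin{aligned}G(\alpha,\beta,e)={}&G(0,0,e^*)+\nabla_eG(0,0,e^*)\cdot z+\big[G(\alpha,\beta,0)-\tfrac45\big]\\&-\tfrac{27}{10}\tau\beta^2+\tfrac95\beta^2(z_1+z_2+z_3+z_4-4z_0)+S\\&+O\big(|z|^2+|\alpha||z|+\tau\beta|z|+\tau\alpha^2+\tau^2\beta^2\big).\end{aligned}\tag{13}$$
The remainder, multiplied by $\tau$, is $o(1)U$. For $\beta>1/4$, this uses $|\alpha|\le C\sqrt\varepsilon$.

If $\beta$ is the smallest coordinate, we use $\gamma(b)\le G$ and bound the bracket by (8). For any other quad of positive weight, $b$ is near the center of $T$. There (9) shows that every such quad satisfies
$$G(\alpha,\beta,e)-G(\alpha,\beta,0)=\tfrac{16}{15}(e_0+e_1+e_2)+O(\sqrt\varepsilon\,|e|).$$
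The main term depends only on $T$. Compare with the quad of the smallest coordinate, whose weight is at least $1/3$. We find that $\gamma(b)$ is bounded by (13) with the bracket deleted, up to an error of $o(1)(U+U_b)/\tau$.

Let $z_T$ and $z_{T'}$ be the restrictions of $z$ to the two triangles. Stationarity of $e^*$ and (7) give
$$D(T)+D(T')\ge m+\tau G(0,0,e^*)+\tau\nabla_eG(0,0,e^*)\cdot z+\big(\tfrac45-o(1)\big)\big(|z_T|^2+|z_{T'}|^2\big).$$
Moreover,
$$\tfrac95\tau\beta^2(z_1+z_2-2z_0)\le\tfrac35|z_T|^2+\tfrac{81}{10}\tau^2\beta^4\le\tfrac35|z_T|^2+\big(\tfrac9{10}+o(1)\big)\tau^2\beta^2,$$
and likewise for $T'$. Since $\frac35<\frac45$ and $2\cdot\frac9{10}<\frac{27}{10}$, averaging over the quads yields
$$\sum_j\chi_j\big[D(T)+D(T_j')+\tau S_j\big]\ge m+\tau\gamma(b)+\tfrac16U_b.\tag{14}$$

**Step 4: summing over good sites.** Let $\chi(T)$ be the total weight of the quads that contain $T$. For an edge $s$, let $z_s$ be its length minus the side length of $R^*$. Write the total of the terms $\chi_jS_j$ as $\sum_s\Phi_sz_s$. Put
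$$Y=\sum_{b\text{ good}}U_b+\sum_T(1-\chi(T))_+D(T).$$
By (14),
$$\sum_TD(T)-\sum_{b\text{ good}}(m+\tau\gamma(b))\ge\tfrac16Y-\sum_T(\chi(T)-1)_+D(T)-\tau\sum_s|\Phi_sz_s|.\tag{15}$$

Let $Y_T$ be the part of $Y$ located within distance 5 of $T$, so that $\sum_TY_T\le CY$. Treating $\chi(T)\le\frac12$ and $\chi(T)>\frac12$ separately, we see that the strains of every regular triangle satisfy
$$|e_T|^2\le C(Y_T+\tau^2).\tag{16}$$

The errors in (15) occur only at triangles with $\chi(T)>0$ and at their edges. Near such a triangle, the fleets are $\varepsilon$-close to a reference pair $(H,H+t)$. Let $\beta_0\in[0,\frac13]$ be the smallest barycentric coordinate of $t$. In the reference pair, the translates of each quad tile the plane, so $\chi=1$ and $\Phi=0$ there. We distinguish three cases.

*(a) All sites within distance 5 are good, and $\beta_0>1/5$.* The weights have Lipschitz constant $C/\sqrt\varepsilon$. Hence $|\chi(T)-1|+|\Phi_s|\le C\sqrt\varepsilon$. Also $Y_T\ge c\tau^2$. By (16), the error is $o(1)Y_T$.

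*(b) All sites within distance 5 are good, and $\beta_0\le1/5$.* Each nearby site has a single quad, and these quads tile. So $\chi(T)=1$, and $\Phi$ vanishes on their diagonals.

Give $\alpha$ and $\beta$ signs with respect to common directions. On a side shared by the quads of $b$ and $b'$, we have $|\Phi_s|=|\varphi(\beta)-\varphi(\beta')|$. Let $u,v$ be the half-diagonals of $R^*$. With suitably oriented axes,
$$b'-b=\big(u(1+\alpha'-\alpha),\ v(1+\beta'-\beta)\big)+O(|z|+|z'|).$$
The side length of $R^*$ is $\sqrt{u^2+v^2}$. Comparing lengths gives
$$|\beta-\beta'|\le C\big(|\alpha|+|\alpha'|+|z|+|z'|+|z_{bb'}|\big).$$

A point reflection exchanges the reference fleets. So the quads of the two fleets have nearly parallel diagonals, and $bb'$ is a *side* of the quad of a nearby good site. Hence $z_{bb'}^2\le Y_T$, and $|\Phi_s|\le C\sqrt{Y_T/\tau}$. The error is at most $C\sqrt\tau\,Y_T$.

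*(c) Some site within distance 5 is not good.* Some quads may be missing, but the comparisons in (a) and (b) still give $\chi(T)\le1+C\sqrt\varepsilon$. Also $|\Phi_s|\le C$. By (16), the error is at most $C\sqrt\varepsilon\,Y_T+C\tau^2/\sqrt\varepsilon$. There are at most $CN'$ such triangles.

**Step 5: the remaining sites.** A weak site has $-(m+\tau\gamma)\ge\tau\rho$. At most $CN_i$ sites lie within distance 20 of an irregular site, and each has $-(m+\tau\gamma)\ge-C\tau$.

Consider any other site that is not good. Let $\bar e$ be the largest absolute strain within distance 5. Near the site, the other fleet is within $C\bar e$ of a copy of $H$, so $\gamma\le\frac45+C\bar e$. By (16), these sites lose at most $C\sqrt\varepsilon\,Y+C\tau^2N'/\sqrt\varepsilon$ in total.

Inserting these estimates into (11) gives
$$Z\ge\big(\tfrac16-o(1)\big)Y+(\delta-C\tau)N_i+\tau\rho N_w-C\tau^2N'/\sqrt\varepsilon.$$
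Choose $\varepsilon$ small, then $\rho$ and $\delta$, and finally $\tau$ small. By (12),
$$Z\ge\tfrac17Y+\tfrac12\delta N_i+\tfrac12\tau\rho N_w.$$

This proves (10). If $Z=0$, all sites are good and every $U_b$ vanishes. Every quad is then a copy of $R^*$ with its site at the center, and neighboring quads are translates. So the formation is $F^*$. ∎

### D. Strong cooperation

**Theorem 4.** *There is $\nu_1<\infty$ such that, for $\nu\ge\nu_1$, every $n$, and every flat torus, all fleets satisfy $J_\nu(A,B)\ge j(\nu)$. Equality holds exactly when the sites are the vertices of an edge-to-edge tiling by congruent rhombi of diagonal ratio $\sqrt{(1+4/\nu)/3}$, with every side joining $A$ to $B$.*

For example, one may stack rows of these rhombi, letting the rows lean left or right in any periodic pattern.

*Proof.* Put $\tau=1/(2\nu)$. Then $J_\nu$ is proportional to $E(A\cup B)+\tau\int(d_A^2+d_B^2)$.

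Regularity now refers to $A\cup B$. We also declare every site of $A\cap B$ irregular. Let $\mathcal D'=\mathcal D(A\cup B)+2|A\cap B|$, so that $2n$ sites are counted. Lemma 1 gives
$$\mathcal D'\ge\sum_TD(T)+\delta N_i.$$

**Step 1: the target inequality.** Call a regular triangle *pure* if its vertices lie in one fleet, and *mixed* otherwise. A *lozenge* is a quad of regular triangles whose common edge has both ends in one fleet and whose apexes lie in the other. Lozenges do not overlap.

For a lozenge $L$ with strains $e$, let $W(e)$ be the integral over $L$ of $d_A^2+d_B^2$, computed using only the four vertices of $L$. The gradient of $W$ is Lipschitz near $0$. Indeed, after an affine change of variables on each triangle, the integrand is a polynomial minus positive parts of affine functions with nonzero gradients.

So for small $\tau$, the function $D(T)+D(T')+\tau W$ is strongly convex near $0$. Its minimizer $e^*=O(\tau)$ is a rhombus $R^*$, by symmetry. Let $m$ be the minimum, and put $w_0=W(0)/2$. Then
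$$D(T)+D(T')+\tau W(e)\ge m+c|e-e^*|^2,\qquad0\le m\le2\tau w_0.\tag{17}$$

Rescale so that $|\Omega|=2n|R^*|$. We shall prove
$$Z:=\mathcal D'+\tau\int_\Omega(d_A^2+d_B^2)-2nm\ge0,$$
with equality exactly for alternately colored tilings by $R^*$. One such tiling is a lattice pair, so Theorem 1 then identifies both $R^*$ and the optimal value.

**Step 2: the undeformed lattice.** Let $T$ be a triangle of $H$, let $v$ be a vertex of $T$, and let $a\in H$ not be a vertex of $T$. The affine function $|y-a|^2-|y-v|^2$ is positive at $v$. It is nonnegative at the other two vertices, and vanishes at one of them only if that vertex is adjacent to $a$. This has three consequences for any division of $H$ into two fleets.

1. A mixed triangle has $\int_T(d_A^2+d_B^2)=w_0$.
2. On a pure triangle, the integrand is at least the sum of the squared distances to the nearest and the farthest vertex. This dominates the mixed integrand, strictly on an open set. So the integral is at least $w_0+c$.
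3. On a lozenge, an outside site of one fleet is never closer than the nearer vertex of that fleet. A tie occurs only at a vertex of the other fleet that is adjacent to the outside site.

The first two statements remain true if distances are truncated at 2.

**Step 3: deformation.** Call a triangle or lozenge *deep* if no irregular site lies within distance 10. Call a regular triangle *loose* if it belongs to no deep lozenge. Let $N_p$ count the deep pure triangles, and let $N_l$ count the loose triangles.

Far from irregular sites, a loose triangle is pure or adjacent to a pure one. Hence $N_l\le C(N_i+N_p)$. There are at least $4n-CN_i$ deep triangles. Put
$$Y=\sum_{\text{deep lozenges}}|e-e^*|^2+\sum_{T\text{ loose}}|e_T|^2.$$

For a deep lozenge $L$, consider all edges at its vertices that join $A$ to $B$. Let $r_L$ be the largest deviation of their lengths from the side length of $R^*$.

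Suppose that an outside site $a$ is closer to $y\in L$ than both vertices $a_1,a_2$ of the same fleet. For small $\rho$, statement 3 forces $y$ to be near a vertex $b$ of the other fleet that is adjacent to $a$. The direction from $b$ to $a$ lies at least $60^\circ-O(\rho)$ outside the angle of $L$ at $b$. Therefore
$$|y-a|^2-\min_i|y-a_i|^2\ge c|y-b|-Cr_L.$$
The integrand thus drops by at most $Cr_L$, on an area of at most $Cr_L^2$. Consequently,
$$W(e)-Cr_L^3\le\int_L(d_A^2+d_B^2)\le W(e).\tag{18}$$
Each edge considered is a side of a deep lozenge or an edge of a loose triangle. So $\sum_Lr_L^3\le CY+C\tau^2N_l$.

For a deep loose triangle, let $\bar e$ be the largest absolute strain within distance 5. By statements 1 and 2, its integral is at least $w_0-C\bar e$, with an additional $c$ if it is pure. Summing over these triangles, $\sum\bar e^{\,2}\le CY+C\tau^2N_l$. Also $\tau\bar e\le\sqrt\tau\,\bar e^{\,2}+\tau^{3/2}$.

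**Step 4: conclusion.** Combining these estimates with (17) gives
$$Z\ge(c-C\sqrt\tau)Y+(\delta-C\tau)N_i+c\tau N_p-C\tau^{3/2}N_l.$$
For small $\tau$, the right side is nonnegative. It vanishes only if $N_i=N_p=Y=0$, that is, only for a tiling by lozenges congruent to $R^*$.

Conversely, in such a tiling all sites are regular and every $r_L$ is zero. Lemma 1 and (18) then give $Z=0$. ∎

## V. Numerical consequences

### A. Bounded areas and intermediate weights

Reflecting a rectangular area in its sides gives a torus with four times as many sites and the same $J_\nu$. Sites on the boundary are handled by continuity. So the lower bounds of Theorems 3 and 4 hold in every rectangle, including the square area of [1]. Portions of $F_\nu$ attain them as $n\to\infty$.

For any $\nu$, Fejes Tóth's theorem applied to $A$, $B$, and $A\cup B$ gives $36\sqrt3\,J_\nu\ge10+5\nu$. The ratio of $j(\nu)$ to this bound increases on $[0,2]$ and is invariant under $\nu\mapsto4/\nu$. Its maximum is $3\sqrt3/5<1.04$. Hence $F_\nu$ is always within 4% of the optimum.

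### B. The cost of staying hexagonal

The equilibria of Theorem 2 have $36\sqrt3\,J_\nu=10+6\nu$. The table compares them with $F_\nu$ at the same density, using the joint weight $\nu=\eta/(1-\eta)$. Costs are given as $36\sqrt3\,J_\nu$, so the savings concern the horizontal part of the path loss.

| $\eta$ | $\nu$ | Tile of $F_\nu$ | Hexagonal grids | $F_\nu$ | Saving |
|---|---|---|---|---|---|
| 1/3 | 1/2 | rectangle, ratio 0.707 | 13 | 12.86 | 1.1% |
| 1/2 | 1 | rectangle, ratio 0.816 | 16 | 15.56 | 2.8% |
| 2/3 | 2 | square | 22 | 20.78 | 5.5% |
| 4/5 | 4 | rhombus, ratio 0.816 | 34 | 31.11 | 8.5% |
| 9/10 | 9 | rhombus, ratio 0.694 | 64 | 56.49 | 11.7% |

The saving tends to $1/6$ as $\eta\to1$.

For small $\eta$, Theorem 3 shows that $F_{\eta/(2-\eta)}$ minimizes the potential of the game (1) on any torus that carries it. It is therefore a Nash equilibrium too.

Compared with the hexagonal pair of the same density, it has a smaller potential and a larger $E(A)$, hence a smaller $E(A\cup B)$. Each LSP pays $(1-\eta)E(A)+\eta E(A\cup B)$, which weights the union more heavily than the potential does. So both LSPs pay strictly less at this equilibrium.

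## VI. Summary and conclusions

In the free-space model, two providers flying suitably staggered hexagonal grids have no unilateral reason to move, although other formations cost both of them less. Among lattice pairs, the best tile passes from a rectangle through a square to a rhombus as cooperation grows. For sufficiently weak or sufficiently strong cooperation, no other formation does better.

We conjecture that $J_\nu\ge j(\nu)$ for all fleets and all $\nu$, but we have not proved this between $\nu_0$ and $\nu_1$. In particular, the Shapley potential under full sharing has $\nu=1$. For this weight, we have shown only that the $\sqrt2:\sqrt3$ checkerboard is optimal among lattice pairs and within 4% of the optimum in general.

## Appendix

### A. Proof of Lemma 1

We use the classical polygon inequality [2], [4]. A convex polygon with at most $k$ sides and area $a$ has second moment at least $c_ka^2$ about any point, in ordinary units, where
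$$c_k=\frac1{2k}\Big(\frac13\tan\frac\pi k+\cot\frac\pi k\Big)>\frac1{2\pi}.$$
Equality holds only for the regular $k$-gon about its center.

For $k=3,4,5,6$, the values of $1/c_k$ are $5.196\ldots$, $6$, $6.178\ldots$, $6.235\ldots$. Together with $1/c_k<2\pi$, they give $1/c_k<1/c_6+(k-6)/20$ for $k\ne6$, with a uniform gap.

In the units of Section IV, assign to a cell with $k$ sides and area $a$ the number
$$\Delta_x=I_x-\frac8{\sqrt3}a+2+\frac{c_6}{10}(k-6).$$
By Euler's formula, the mean of $k$ is at most 6. So $\mathcal D(X)\ge\sum\Delta_x$. Minimizing over $a$ gives
$$\Delta_x\ge2-2c_6/c_k+c_6(k-6)/10,$$
which is at least a positive constant when $k\ne6$.

Since $a\le C\sqrt{I_x}$, we have $\Delta_x\ge I_x/2$ for large $I_x$. Hexagons with $\Delta_x\to0$ have $a\to\sqrt3/2$ and bounded moments. By convexity, their diameters are bounded. Every limit is then a centered regular hexagon. Thus $\Delta_x\ge\delta(1+I_x)$ for irregular sites.

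Cut each regular cell into twelve right triangles, joining the site to the vertices and to the feet of the perpendiculars on the sides. A piece with area $a$ and angle $\theta$ at the site has moment $I$ proportional to $a^2(\cot\theta+\frac13\tan\theta)$.

The minimum of $I-8a/\sqrt3$ over $a$ is a negative multiple of $\sin2\theta/(2+\cos2\theta)$. This function is convex in $\theta$ and equals $-1/6$ at $\theta=\pi/6$. So for a suitable constant $\kappa$, every piece satisfies
$$I-\frac8{\sqrt3}a+\frac16+\kappa\Big(\theta-\frac\pi6\Big)\ge0.$$

These expressions add up to $\Delta_x$ over a regular cell. They add up to $D(T)$ over the six pieces of a regular triangle. Discarding the unused pieces proves the inequality. If all sites are regular, nothing is discarded. ∎

### B. Proof of (7) and Lemma 2

By symmetry, two deformations determine the expansion (7). A dilation by $1+s$ gives $D=((1+s)^2-1)^2$. Next take base $\exp(s)$ and height $\frac{\sqrt3}2\exp(-s)$. The strains are $(s,-s/2,-s/2)+O(s^2)$, and (2) gives $D=\frac65s^2+O(s^3)$. These two values give (7).

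For (8), put $p=\alpha+\beta$ and $q=\alpha-\beta$. At $e=0$, one of the four triangles has base 1 and height $\sqrt3(1-q)/4$. Its apex projects to a point at signed distance $(2p+1-q)/4$ from the midpoint of the base. The other three are obtained by replacing $(p,q)$ with $(-p,-q)$, $(q,p)$, and $(-q,-p)$. By (2), their functionals add up to
$$\frac85+\frac25pq-\frac15\left[\frac{(1-p^2)^2}{1-q^2}+\frac{(1-q^2)^2}{1-p^2}\right].$$
Subtracting this from 2 gives
$$G(\alpha,\beta,0)=\frac45-\frac45\alpha^2(1-\psi),\qquad\psi=4\beta^2\Big(\frac1{1-p^2}+\frac1{1-q^2}\Big).$$

The function $\psi$ is nondecreasing in $|\alpha|$. If $\beta$ is the smallest coordinate, then $|\alpha|\le1-3\beta$. Hence
$$\psi\le\frac\beta{1-\beta}+\frac\beta{2(1-2\beta)}\le3\beta,$$
which proves (8).

For (9), mirror symmetry allows us to use a kite with vertices $(\pm a,0)$, $(0,h_+)$, $(0,-h_-)$, and $b=(0,s)$. In ordinary units, (2) gives
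$$12G=\sum_\pm\Big[3a^3h_\pm-\frac{a^5}{h_\pm}\pm3ah_\pm^2s-3ah_\pm s^2+\frac{h_\pm^3s^2}a\mp\frac{h_\pm^2s^3}a\Big].$$

At $a=\frac12$ and $h_\pm=\frac{\sqrt3}2$, this expression does not depend on $s$. We may therefore hold $s=\beta\sqrt3/2$ fixed while differentiating. In the units of Section IV,
$$a\,\partial_aG=\tfrac{11}5-\tfrac{27}5\beta^2,\qquad h_\pm\partial_{h_\pm}G=\tfrac12+\tfrac{27}{10}\big(\beta^2\pm(\beta-\beta^3)\big).$$
To first order, the relative changes of $a$, $h_+$, and $h_-$ are $e_0$, $(4e_1-e_0)/3$, and $(4e_3-e_0)/3$, where $e_1=e_2$ and $e_3=e_4$. Substitution gives (9). ∎
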